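# An exact limit on what a complexity matrix can achieve in smoothing fully observed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ROPES method of Dokumentov and Hyndman (2014) smooths a matrix of curves by a penalised factorisation, and leaves the user free to choose the complexity matrix $L$ that acts on the shapes. We find, up to constants, the smallest worst-case error that any such choice can deliver.

We consider $n$ fully observed curves with Gaussian noise, a ridge penalty on the scores and a factorisation of full width. The signal has at most $r$ components ($2\le r\le n$), of smoothness $s>1/2$ and bounded total roughness. The noise is assumed low enough, and the grid fine enough, for estimation of the shapes to dominate the error.

For every $L$ of full column rank, the worst-case squared error exceeds the minimax rate by a factor of order at least
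$$\min\{r^{1/(2s+1)},\,(n/r)^{(2s-1)/(6s+3)}\}.$$
The matrix $L$ may be designed with knowledge of the rank, smoothness and noise level, and the smoothing parameters may be chosen by an oracle. We construct an $L$ which attains our lower bound. For $s=2$ and sufficiently low noise, the unavoidable loss is of order exactly $\min(r,n/r)^{1/5}$.

**Keywords:** Smoothing, Nuclear norm, Roughness penalty, Functional data, Minimax rate, Lower bound

## 1 Introduction

This paper asks how accurate the solution of the following problem can be made by a good choice of $L$:
$$\min_{U,V}\ \|Y-UV^T\|^2+\lambda\|U\|^2+\theta\|LV\|^2, \tag{1}$$
where:

- $Y$ is an $n\times m$ matrix with one observed curve in each row;
- $U$ is an $n\times k$ matrix of scores and $V$ is an $m\times k$ matrix of shapes;
- $k=\min(n,m)$, unless we say otherwise;
- $L$ is a complexity matrix of full column rank;
- $\lambda,\theta>0$ are smoothing parameters; and
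- $\|\cdot\|$ is the Frobenius norm.

This is the ROPES problem of Dokumentov and Hyndman (2014), with complete data and the ridge penalty on scores that they use for longitudinal data. Their Theorem 1 shows that at this width every local minimum is global. We write $\hat Z=UV^T$ for the fitted matrix.

In their applications $L$ combines differences of several orders, each with its own parameter. One might hope that a sufficiently careful choice of $L$ would make (1) statistically optimal. We show that in general no choice does.

Section 2 collects some preliminaries. The lower bound is proved in Section 3 and matched in Section 4. Section 5 gives the minimax rate and two modifications of (1) which attain it, and Section 6 discusses limitations.

### 1.1 Motivation based on curves with few components

Let $Y=Z+E$, where the entries of $E$ are independent $N(0,\eta^2)$. Fix $s>1/2$ and a symmetric matrix $D$ with eigenvalues $1^s,2^s,\dots,m^s$, which measures roughness. Denote the nuclear norm by $\|\cdot\|_*$. The signal belongs to
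$$\mathcal F_r=\{Z:\ \operatorname{rank}Z\le r,\ \|ZD\|_*\le1\}.$$
In the language of ROPES, $Z$ has at most $r$ nonzero canonical values and their sum is bounded. This is the kind of signal for which the method was designed.

Eigenvalues within constant factors of $j^s$ would change only our constants. In particular, $s=2$ covers $D=(I+m^4S^TS)^{1/2}$, where $S$ takes second differences, because $S^TS$ differs from the squared Laplacian of a path by a matrix of rank two.

Put $M_0=(r^2\eta^2)^{-1/(2s+1)}$. Throughout we assume that
$$2\le r\le n\le c_0M_0,\qquad m\ge(r\eta^2)^{-1/(2s+1)}, \tag{A}$$
where $c_0\le 1$ is a positive constant depending only on $s$. Suppose that raw measurements have a fixed noise variance $\sigma^2$ and are divided by $\sqrt{nm}$. Then $\eta^2=\sigma^2/(nm)$, and (A) holds once $m$ is a large enough multiple of $r^2n^{2s}$.

Four rates will appear:
$$R_0^2=r^{\frac{2s-1}{2s+1}}\eta^{\frac{4s}{2s+1}},\qquad R_1^2=(r\eta^2)^{\frac{2s}{2s+1}},$$
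$$R_2^2=(r^2n)^{\frac{2s-1}{6s+3}}\eta^{\frac{4s}{2s+1}},\qquad R_3^2=\big(r^{2s-1}n^{s+1/2}\eta^{6s+1}\big)^{\frac1{3s+2}}.$$
Under (A), the minimax squared error on $\mathcal F_r$ has order $R_0^2$. Our main result is that the best that (1) can achieve has order $R_*^2$, where
$$R_*=\min\{R_1,\ \max(R_2,R_3)\}.$$
Consequently
$$\frac{R_*^2}{R_0^2}\ \ge\ \min\Big\{r^{\frac1{2s+1}},\ (n/r)^{\frac{2s-1}{6s+3}}\Big\}. \tag{2}$$
Equality holds when $\eta\le n^{-(2s+1)}$, since then $R_3\le R_2$. In that regime the best version of ROPES pays as if the rank were $\min\{(r^2n)^{1/3},\,r^{2s/(2s-1)}\}$ instead of $r$.

The obstruction is a conflict between three demands. The penalty must be mild at high frequencies to retain a faint, rough component. It must be firm at lower frequencies to reject noise. But a firm penalty at lower frequencies gives the strong, smooth components large scores, and components with large scores are undersmoothed.

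### 1.2 Connection to nuclear norm regularisation

Problem (1) is a weighted nuclear norm problem (Srebro et al., 2005). Such penalties have been studied by Abernethy et al. (2006) and Fithian and Mazumder (2018), and Rao et al. (2015) give upper bounds on their error. Under a restricted isometry condition, a well-tuned nuclear norm removes the statistical cost of excess width (McRae and Zhang, 2026). For ill-conditioned designs, the bounds of Bunea et al. (2011) for the nuclear norm are weaker than their bounds for a rank penalty. None of these results says whether some reweighting closes the gap.

The closest lower bounds that we know are those of Bellec (2018), which concern a given convex penalty. Proposition 5 below is a variant of his noise barrier argument. Kelner et al. (2021) prove lower bounds against preconditioned versions of the Lasso in sparse regression, a question similar in spirit to ours. We know of no earlier determination of the best rate over all complexity matrices.

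### 1.3 Connection to functional PCA

Amini and Wainwright (2012) obtain minimax rates for sampled functional PCA, without optimising the dependence on the rank. Alquier and Marie (2019) analyse rank-constrained estimators with smooth rows. Kidziński and Hastie (2018) combine a truncated basis with the nuclear norm, and an estimator of that type gives our rate $R_1$.

Huang et al. (2009) objected to additive penalties on the factors because the amount of smoothing then depends on scale. Our lower bound turns this objection into a rate which no choice of $L$ can avoid.

## 2 Preliminaries

### 2.1 The convex problem

With $\tau=\sqrt{\lambda\theta}$, the matrix $\hat Z$ is the unique minimiser of
$$\tfrac12\|Y-X\|^2+\Omega(X),\qquad \Omega(X)=\|X\omega\|_*,\qquad \omega=\tau(L^TL)^{1/2}. \tag{3}$$
For a smaller width $k$, the global minimisers of (1) solve (3) subject to $\operatorname{rank}X\le k$.

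The distribution of $E$ is unchanged by rotating the columns. We may therefore work in an eigenbasis of $L^TL$, so that $\omega$ is diagonal with entries $0<\omega_1\le\dots\le\omega_m$. We do not assume that $D$ is diagonal in this basis.

We write $X_{\le J}$ for $X$ with all columns of index greater than $J$ set to zero, and define $X_{>J}$ and $X_{(J,B]}$ similarly. Zeroing columns does not increase $\Omega$.

**Proposition 1.** *Let $G=(Y-\hat Z)\omega^{-1}$ and $H=(\hat Z\omega^2\hat Z^T)^{1/2}$. Then $\hat Z\omega=HG$. Moreover $\|G^Ty\|\le\|y\|$ for all $y$, with equality when $y$ is in the range of $H$.*

*Proof.* Let $P\Sigma Q^T$ be the reduced SVD of $\hat Z\omega$, so that $H=P\Sigma P^T$. Optimality in (3) says that $G$ is a subgradient of the nuclear norm at $\hat Z\omega$. Thus $G=PQ^T+N$, with $P^TN=0$, $NQ=0$ and $\|N\|_{op}\le1$ (Watson, 1992). All the claims follow. □

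The matrix $H$ plays the role of the learned covariance in Argyriou et al. (2008).

### 2.2 Relations between the rates

For $R>0$ define
$$J_R=\frac{R^2}{n\eta^2},\qquad B_R=\frac{R^2}{r\eta^2},\qquad d_R=\min(n,J_R),$$
$$\Psi(R)=RJ_R^s\sqrt{d_R},\qquad \Phi(R)=rR^2B_R^{2s}\,\Psi(R).$$
Substitution gives
$$rR^2B_R^{2s}=(R/R_0)^{4s+2},\qquad RB_R^s=(R/R_1)^{2s+1},\qquad B_{R_0}=M_0. \tag{4}$$
The function $\Phi$ is increasing and equals 1 at $\max(R_2,R_3)$. Also $R_*\ge R_0$, since $1\le r\le n$. Hence $\Psi(R_*)\le\Phi(R_*)\le1$, and
$$\Psi(\varepsilon R_*)\le\varepsilon,\qquad\Phi(\varepsilon R_*)\le\varepsilon\qquad(0<\varepsilon\le1). \tag{5}$$

### 2.3 Gaussian estimates

Let $\Gamma$ be a $p\times q$ standard Gaussian matrix, let $T$ be a diagonal matrix, and let $u>0$. We use three standard facts.

- **(G1)** $\mathbb E\|\Gamma T\|_{op}\le\sqrt p\,\|T\|_{op}+\|T\|$ (Gordon, 1985).
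- **(G2)** If $q\ge p$, the least singular value of $\Gamma$ is at least $\sqrt q-\sqrt p-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(G3)** If $\|T\|_{op}\le1$, then for an absolute constant $C$, with probability at least $0.98$,
$$\|\Gamma T^2\Gamma^T-\operatorname{tr}(T^2)I\|_{op}\le C\big(\sqrt{p\operatorname{tr}T^4}+p\big).$$

The last fact follows by applying the bound
$$\mathbb P\Big(\big|\|T\Gamma^Tx\|^2-\operatorname{tr}T^2\big|>2\sqrt{u\operatorname{tr}T^4}+2u\Big)\le2e^{-u}$$
of Laurent and Massart (2000) to the at most $9^p$ unit vectors $x$ of a $1/4$-net.

Below, $c$ and $C$ denote positive constants depending only on $s$.

## 3 A lower bound for every complexity matrix

**Theorem 1.** *For each $s>1/2$ there are $c_0,c>0$ with the following property. Under (A), for every $L$ of full column rank there is a signal $Z\in\mathcal F_r$ such that, with probability at least $0.9$,*
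$$\|\hat Z-Z\|^2\ge cR_*^2\quad\text{simultaneously for all }\lambda,\theta>0.$$

The proof constructs the signal and then takes up the three demands of Section 1.1 in turn.

### 3.1 The signal

We choose a large constant $A$, then a small constant $\varepsilon$, and finally $c_0=\varepsilon^2$. Put $R=\varepsilon R_*$. By (A) and (4), $R^2\ge\varepsilon^2r\eta^2M_0\ge rn\eta^2$. Define
$$J=\lceil AJ_R\rceil,\qquad B=\lceil AB_R\rceil,\qquad d=\min(n,J),\qquad \nu=\eta\sqrt{\max(n,J)},$$
$$a=A\max\{R/\sqrt r,\ R^2B^s\},\qquad p=\lfloor R^2/a^2\rfloor,\qquad b=(2J)^{-s}/r.$$
These quantities satisfy
$$Ar\le J\le B,\quad An\le B,\quad p\le r/A^2,\quad \nu\le\eta\sqrt B\le a,\quad \nu^2d\ge AR^2. \tag{6}$$
Since $B\le2A\varepsilon^2(r\eta^2)^{-1/(2s+1)}$, we have $2B\le m$ for small $\varepsilon$.

The signal is the sum of a faint part and a strong part:
$$Z=3a\,U_1V_1^T+b\,U_2V_2^T,$$
where:

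- $[U_1,U_2]$, $V_1$ and $V_2$ each have orthonormal columns;
- $V_1$ has $2p+1$ columns, which lie in the span of the first $2B$ eigenvectors of $D$ and vanish in the first $B$ coordinates; and
- $V_2$ has $\lfloor r/2\rfloor$ columns, which lie in the span of the first $2J$ eigenvectors of $D$ and vanish in the first $J$ coordinates.

The two subspaces just described have dimensions at least $B$ and $J$. Also $2p+1+\lfloor r/2\rfloor\le r\le n$ by (6). So these matrices exist, and they do not depend on $\tau$.

**Proposition 2.** *$Z\in\mathcal F_r$.*

*Proof.* The rank is at most $r$. The strong part contributes at most $(r/2)\,b\,(2J)^s=1/2$ to $\|ZD\|_*$. The faint part contributes at most
$$3a(2p+1)(2B)^s\le3\cdot2^s\,(2/A+aB^s).$$
By (4), $RB^s\le(2A)^s\varepsilon^{2s+1}$, so $aB^s\to0$ as $\varepsilon\to0$. The contribution is therefore at most $1/2$ for our choice of constants. □

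### 3.2 The noise

Let $w=\omega_B$. Let $T$ be diagonal, with $T_{jj}=w/\omega_j$ for $j>B$ and $T_{jj}=0$ otherwise. Put $\beta=\eta\sqrt{\operatorname{tr}T^4}$, and let $\mathcal Z$ be the row space of $Z_{\le B}\,\omega^2$. None of $T$, $\beta$ and $\mathcal Z$ depends on $\tau$.

**Proposition 3.** *With probability at least $0.9$, the following hold for all unit vectors $x\in\mathbb R^n$:*

1. *$\operatorname{dist}(E_{\le B}^Tx,\mathcal Z)\ge\eta\sqrt B/2$;*
2. *the $\lceil d/4\rceil$-th largest singular value of $E_{\le J}$ is at least $\nu/4$;*
3. *$\|V_1^TT^2E^Tx\|\le a$;*
4. *$\big|\,\|TE^Tx\|^2-\eta^2\operatorname{tr}T^2\big|\le a(\beta+a)$;*
5. *$\big|\,\|T^2E^Tx\|-\beta\big|\le2a$.*

*Proof.* For item 1, project out $\mathcal Z$. This leaves a Gaussian matrix with $n$ rows and at least $B-r$ columns, to which (G2) applies because $B\ge An$. For item 2, apply (G2) to a submatrix of $E_{\le J}$ with sides $\lceil d/4\rceil$ and $\max(n,J)\ge A$.

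For the remaining items, note that $\eta\sqrt n\le a/\sqrt A$. The matrix $ET^2V_1$ has at most $n$ columns, and its rows are independent with covariance at most $\eta^2I$. Item 3 follows from (G1) and Markov's inequality.

Item 4 is (G3). Applying (G3) to $T^2$, and using $\operatorname{tr}T^8\le\operatorname{tr}T^4$, gives $\big|\|T^2E^Tx\|^2-\beta^2\big|\le a(\beta+a)$. This implies item 5.

For large $A$, each item fails with probability at most $0.02$. □

### 3.3 Consequences of an accurate fit

From now on we work on the event of Proposition 3. Put $\Delta=\hat Z-Z$, and suppose that $\|\Delta\|\le R$ for some $\tau$. We will derive a contradiction.

Let $\mathcal G\subseteq\mathbb R^n$ be the orthogonal complement of the $p$ leading left singular vectors of $\Delta$. The $(p+1)$-th singular value of $\Delta$ is at most $R/\sqrt{p+1}\le a$, so
$$\|\Delta^Ty\|\le a\|y\|\qquad(y\in\mathcal G). \tag{7}$$
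For any $x$, and $y=Hx$, Proposition 1 gives
$$\omega\hat Z_{\le B}^Tx=G_{\le B}^Ty,\qquad \hat Z_{>B}^Tx=w^{-2}T^2(E-\Delta)^Ty. \tag{8}$$

We first use the faint part of the signal.

**Proposition 4.** *We have $\beta\le7a$, and $w\|G_{\le B}^Ty\|\le8a\|y\|$ for every $y\in\mathcal G$.*

*Proof.* The conditions $x\in\mathcal G$ and $Hx\in\mathcal G$ impose at most $2p$ linear constraints. Hence some unit vector $x$ in the range of $U_1$ satisfies both. Put $y=Hx$.

The vector $Z^Tx$ has norm $3a$ and lies in the range of $V_1$. By (7), (8) and item 3,
$$2a\le\|V_1^T\hat Z^Tx\|\le2a\|y\|/w^2.$$
Thus $\|y\|\ge w^2$. Let $y_1=y/\|y\|$. Since $\|\hat Z^Tx\|\le4a$, equation (8) gives $\|T^2(E-\Delta)^Ty_1\|\le4a$, and so $\|T^2E^Ty_1\|\le5a$. Item 5 now shows that $\beta\le7a$ and that
$$\|T^2E^T\|_{op}\le9a. \tag{9}$$

For a unit vector $z$, define
$$F(z)=w^2-\|T(E-\Delta)^Tz\|^2=w^2\big(1-\|G_{>B}^Tz\|^2\big).$$
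By Proposition 1, $w^2\|G_{\le B}^Tz\|^2\le F(z)$, with equality when $z$ is in the range of $H$.

Since $Z_{\le B}^Tx=0$, equations (7) and (8) give $\|G_{\le B}^Ty\|\le wa$. As $y_1$ is in the range of $H$,
$$F(y_1)\le w^4a^2/\|y\|^2\le a^2.$$

It remains to show that $F$ is almost constant on the unit sphere of $\mathcal G$. For $z$ on that sphere,
$$\|T(E-\Delta)^Tz\|^2=\|TE^Tz\|^2-2\langle T^2E^Tz,\Delta^Tz\rangle+\|T\Delta^Tz\|^2.$$
By item 4, (9) and (7), this differs from $\eta^2\operatorname{tr}T^2$ by at most $(8+18+1)a^2$. Hence $F(z)\le F(y_1)+54a^2\le64a^2$, which proves the claim. □

Only differences of $F$ are used in this argument. This is what allows an arbitrary $L$, including one whose high-frequency weights are only just large enough to suppress the noise.

Next we use the rejection of noise at low frequencies.

**Proposition 5.** *$w/\omega_J\le64a/\nu$.*

*Proof.* Let $e=\lceil d/4\rceil$. By (6), $d\ge r$ and $e>p$. Choose a unit vector $y$ in the span of the $e$ leading left singular vectors of $E_{\le J}$, orthogonal to the $e-1$ leading left singular vectors of $\Delta$. Then $y\in\mathcal G$, and for large $A$,
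$$\|\Delta^Ty\|\le R/\sqrt e\le2\nu/\sqrt A\le\nu/8.$$
Item 2 gives
$$\|G_{\le B}^Ty\|\ge\|(E-\Delta)_{\le J}^Ty\|/\omega_J\ge\nu/(8\omega_J).$$
Comparing this with Proposition 4 proves the claim. □

The third step shows that only a few directions can be undersmoothed.

**Proposition 6.** *At most $16r/A$ eigenvalues of $H$ are $w^2$ or larger.*

*Proof.* Let $x$ be a unit eigenvector with eigenvalue $h\ge w^2$. From $\hat Z\omega^2=H(Y-\hat Z)$ we obtain
$$(\Delta^Tx)_j=\frac h{h+\omega_j^2}\Big((E^Tx)_j-\frac{\omega_j^2}h(Z^Tx)_j\Big).$$
For $j\le B$ the first factor is at least $1/2$. On these coordinates the vector being subtracted belongs to $\mathcal Z$. Item 1 therefore gives $\|\Delta^Tx\|\ge\eta\sqrt B/4$.

Summing squares over orthonormal eigenvectors bounds their number by $16R^2/(\eta^2B)\le16r/A$. □

*Proof of Theorem 1.* For large $A$ we have $2p+16r/A<r/3\le\lfloor r/2\rfloor$. So there is a unit vector $x$ in the range of $U_2$ such that:

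- $x\in\mathcal G$ and $y=Hx\in\mathcal G$; and
- $x$ is orthogonal to all the eigenvectors counted in Proposition 6.

In particular, $\|y\|\le w^2$.

The vector $Z^Tx$ has norm $b$ and vanishes in its first $J$ coordinates. Hence
$$b\le a+\|\hat Z_{(J,B]}^Tx\|+\|\hat Z_{>B}^Tx\|.$$
By (7), (8) and (9), the last term is at most $10a$. By (8) and Propositions 4 and 5, the middle term is at most
$$\|G_{\le B}^Ty\|/\omega_J\le8aw/\omega_J\le512a^2/\nu.$$
Since $\nu\le a$, we conclude that $b\nu\le523a^2$.

On the other hand, the definitions and (6) give
$$b\nu\ge\frac{cR}{rJ_R^s\sqrt{d_R}},\qquad a^2\le C\Big(\frac{R^2}r+R^4B_R^{2s}\Big),$$
with constants that depend on $A$ and $s$ but not on $\varepsilon$. Together with (5), these inequalities imply
$$1\le C\big(\Psi(R)+\Phi(R)\big)\le2C\varepsilon,$$
which is false for small $\varepsilon$.

Thus $\|\Delta\|>\varepsilon R_*$. The event of Proposition 3 does not depend on $\tau$, so this holds for all $\lambda$ and $\theta$ at once. □

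## 4 A complexity matrix which attains the bound

**Theorem 2.** *Under (A), there are an invertible $L$ and parameters $\lambda,\theta$, depending only on $n,r,s,\eta$ and $D$, such that for every $Z\in\mathcal F_r$ we have $\|\hat Z-Z\|^2\le CR_*^2$ with probability at least $0.9$.*

Here we work in an eigenbasis of $D$, so that $D=\operatorname{diag}(j^s)$, and take $\omega$ diagonal. We begin with a deterministic inequality. The splitting by projections in its proof is standard (Negahban and Wainwright, 2011). The extra step, which controls undersmoothing, uses the curvature of the nuclear norm.

**Proposition 7.** *Let $0\le J\le B$ and $1\le M\le B$. Let $Z'$ have rank at most $r$, and let $P$ project onto its column space. Suppose that*
$$\|Z-Z'\|+\|E_{\le J}\|+\|PE_{\le B}\|\le\xi,\qquad\|E_{>J}\,\omega^{-1}\|_{op}\le\tfrac12.$$
*Put $\delta=\|E_{>B}\,\omega^{-1}\|_{op}$ and $\mu=\max_{j\le M}\omega_j$. Then*
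$$\|\hat Z-Z\|^2\le C\big(\xi^2+r\mu^2+\Omega(Z'_{>M})+\delta^2\Omega(Z')\big).$$

*Proof.* Put $N=\hat Z-Z'$ and $P^\perp=I-P$. Comparing the values of (3) at $\hat Z$ and $Z'$ gives
$$\tfrac12\|N\|^2+\Omega(\hat Z)\le\langle E+Z-Z',N\rangle+\Omega(Z'). \tag{10}$$
The inner product is at most $\xi\|N\|+\frac12\Omega(N)$. Therefore
$$\Omega(\hat Z)\le3\Omega(Z')+\xi^2. \tag{11}$$

For a finer bound, split the columns at $J$ and $B$, and split the rows of the middle block by $P$. The inner product is then at most
$$\xi\|N\|+\tfrac12\Omega(P^\perp\hat Z_{\le B})+\delta\,\Omega(\hat Z_{>B})+\tfrac12\Omega(Z'_{>M}). \tag{12}$$

We now bound $\Omega(\hat Z)$ from below. If $G_1$ and $G_2$ are contractions, so is the block matrix $[\sqrt{1-\delta^2}\,G_1,\ \delta G_2]$. By duality, and since $\sqrt{1-\delta^2}\ge1-\delta^2$,
$$\Omega(\hat Z)\ge\Omega(\hat Z_{\le B})+\delta\,\Omega(\hat Z_{>B})-\delta^2\Omega(\hat Z). \tag{13}$$

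Let $Q$ project onto the row space of $Z'_{\le M}\,\omega$, and put $X=\hat Z_{\le B}\,\omega$. Then
$$XQ=Z'_{\le M}\,\omega+N\omega Q,\qquad\|N\omega Q\|_*\le\sqrt r\mu\|N\|.$$
The inequality $\|X\|_*\ge\|PXQ\|_*+\|P^\perp X(I-Q)\|_*$ therefore yields
$$\Omega(\hat Z_{\le B})\ge\Omega(Z'_{\le M})+\Omega(P^\perp\hat Z_{\le B})-2\sqrt r\mu\|N\|. \tag{14}$$

Insert (12), (13) and (14) into (10), and use $\Omega(Z')\le\Omega(Z'_{\le M})+\Omega(Z'_{>M})$. We obtain
$$\tfrac12\|N\|^2\le(\xi+2\sqrt r\mu)\|N\|+\tfrac32\Omega(Z'_{>M})+\delta^2\Omega(\hat Z).$$
The result follows from (11) and $\delta\le1/2$. □

*Proof of Theorem 2.* Put $R=R_*$ and $B=B_R$, so that $B\ge M_0\ge n$. Let $A$ be a large constant. In both cases below, $\mathbb E\|E_{\le J}\|^2$ and $\mathbb E\|PE_{\le B}\|^2$ are at most $R^2$. Markov's inequality then lets us take $\xi=CR$.

*Case 1: $R=R_1$.* Take $\omega_j=AR/\sqrt r$ for $j\le B$, and give the other weights a large common value. Use Proposition 7 with $J=0$, $M=B$ and $Z'=Z_{\le B}$.

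By (4), $\|Z-Z'\|\le B^{-s}=R$. By (G1), $\mathbb E\|E_{\le B}\,\omega^{-1}\|_{op}\le2/A$. We also have $r\mu^2=A^2R^2$, $Z'_{>M}=0$ and $\Omega(Z')\le AR$. Finally, $\delta\to0$ in probability as the common value grows. The claimed bound follows.

*Case 2: $R=\max(R_2,R_3)$.* Now $\Phi(R)=1$. Put
$$J=J_R,\qquad M=(R\sqrt r)^{-1/s},\qquad \nu=\eta\sqrt{\max(n,J)}=R/\sqrt{d_R},\qquad\Lambda=\nu J^{-s}.$$
We have $J\ge r$ because $B\ge n$, and hence $\nu\le R/\sqrt r$. The relations $\Phi(R)=1$ and $\Psi(R)\le1$ give
$$\Lambda=rR^4B^{2s}\ge R^2.$$
Consequently $R^2J^s\le\nu\le R^2M^s$, so $J\le M$. Also $M\le B$ by (4).

Choose
$$\omega_j=A\max\Big\{\min\big(\Lambda j^s,\ R/\sqrt r\big),\ R^2j^s\Big\}. \tag{15}$$
These are the weights of the ordinary roughness penalty, interrupted by a flat step which ends at $j=M$.

For $j>J$ we have $\omega_j\ge A\nu$. Since $s>1/2$,
$$\eta^2\sum_{j>J}\omega_j^{-2}\le\frac{C\eta^2}{A^2}\Big(\frac J{\nu^2}+\frac{Mr}{R^2}\Big)\le\frac{C}{A^2}.$$
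By (G1), $\mathbb E\|E_{>J}\,\omega^{-1}\|_{op}\le C/A$. In the same way, $\mathbb E\delta\le C\eta\sqrt B/(R^2B^s)$. For large $A$, Markov's inequality shows that with probability at least $0.9$ the hypotheses of Proposition 7 hold with $Z'=Z$, and
$$\delta^2\le C\eta^2B/(R^4B^{2s}).$$

From (15), $r\mu^2\le A^2R^2$, $\Omega(Z_{>M})\le AR^2$ and $\Omega(Z)\le A\Lambda$. The last term in Proposition 7 is therefore at most
$$\frac{C\eta^2B\Lambda}{R^4B^{2s}}=Cr\eta^2B=CR^2.$$
This completes the proof. □

## 5 The minimax rate

The next result uses only standard arguments. It shows that the loss in (2) is due to problem (1), and not to the class $\mathcal F_r$.

**Theorem 3.** *Assume (A). Every estimator has expected squared error at least $cR_0^2$ for some $Z\in\mathcal F_r$. Conversely, for every $Z\in\mathcal F_r$, each of the following has squared error at most $CR_0^2$ with probability at least $0.9$:*

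1. *any global minimiser of (1) with $k=r$, $L=D$ and $\tau=AR_0^2$;*
2. *the sum of two convex fits, one to $Y_{\le M_0}$ with $L=I$ and $\tau=AR_0/\sqrt r$, and one to $Y_{>M_0}$ with $L=D$ and $\tau=AR_0^2$.*

*Here $A$ is a large constant, and columns are indexed in the eigenbasis of $D$.*

*Proof.* Fill the first $r$ rows and first $\lfloor M_0\rfloor$ columns of $Z$ with independent uniform signs times $\eta$, and set the other entries to zero. Then
$$\|ZD\|_*\le\sqrt r\,\|ZD\|\le r\eta M_0^{s+1/2}=1.$$
Each of these entries has Bayes risk at least $c\eta^2$. The total is at least $cr\eta^2M_0=cR_0^2$.

For the upper bounds, (G1) and $n\le M_0$ show that, with probability at least $0.95$,
$$\|E_{\le M_0}\|_{op}\le CR_0/\sqrt r,\qquad\|E_{>M_0}D^{-1}\|_{op}\le C\eta M_0^{1/2-s}=CR_0^2.$$

For the first estimator, (10) holds with $Z'=Z$, and $\Delta=\hat Z-Z$ has rank at most $2r$. For large $A$ it follows that
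$$\tfrac12\|\Delta\|^2\le CR_0\|\Delta\|+\tfrac32\Omega(Z)\le CR_0\|\Delta\|+\tfrac32AR_0^2.$$

For the second estimator, the same inequality without the term $CR_0\|\Delta\|$ handles the high-frequency fit. Proposition 7, with $J=0$, $M=B=M_0$ and signal $Z_{\le M_0}$, handles the low-frequency fit. □

## 6 Discussion, limitations and extensions

Under (A), Theorems 1 and 2 identify the best worst-case rate of ROPES over all complexity matrices of full column rank. This rate is minimax precisely when $\min(r,n/r)$ stays bounded. The lower bound covers every full-rank combination of difference operators fixed before seeing the data. Because it is simultaneous in $\lambda$ and $\theta$, it also covers any method of selecting those two parameters, including cross-validation.

Theorem 3 shows what has to change. One can reduce the width to $r$, giving up the guarantee that local minima are global. Alternatively, one can keep convexity and fit the low and high frequencies separately. The loss thus comes from making a single nuclear norm serve all frequencies.

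The results have several limitations. The data are complete, the noise is Gaussian, and the scores carry a ridge penalty. Condition (A) describes densely or precisely measured curves, so we make no claim about data with only a few observations per subject. The matrix $L$ may depend on the data only through a scalar factor. The loss is polynomial but grows slowly, so it is a limit on what can be proved about the method more than a warning about small data sets.

With missing entries, the identities (8) no longer separate by columns. With a general complexity matrix on the scores, the function $F$ in Proposition 4 is no longer almost constant. We do not know the best rate in either setting.
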